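# The Size of the Exact Penalty Parameter in Concave Programming with Several Reverse Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Thi, Pham Dinh and Muu bounded the exact penalty parameter for concave minimization over a polytope with one non-negative concave constraint. We extend their bound to $m$ finite concave constraints of arbitrary sign, and we study how large the parameter must be. Suppose that the polytope lies in $\mathbb R^n$, that $n>m$, and that all constraints are integer polynomials with coefficient vectors of $\ell_1$-norm at most $L$. Let $B$ be the product of the degrees of the $m$ concave constraints. For every concave objective, the least exact parameter is at most $(L+2)^{(n+2)B}$ times the gap between the constrained and the relaxed optimal values. A factor $(L-1)^{(n-m)B}$ can be necessary when $L\ge 10m$, all degrees are at least two, and one degree exceeds the others. Even for concave quadratic constraints on a box, with coefficients polynomial in $m$, the parameter can be doubly exponential in $m$.

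## 1. Introduction

Let $f,g_1,\dots,g_m$ be finite concave functions on a non-empty polytope $K\subset\mathbb R^n$. No continuity is assumed. This paper studies the program

$$\alpha=\inf\{f(x):x\in K,\ g_i(x)\le 0,\ i=1,\dots,m\},\tag{P}$$

which is supposed to be feasible. With the residual $r=\max\{0,g_1,\dots,g_m\}$, its penalized form is

$$\alpha(t)=\inf\{f(x)+t\,r(x):x\in K\},\qquad t\ge 0.\tag{$\mathrm P_t$}$$

We are interested in the least exact penalty parameter

$$t_0=\inf\{t\ge 0:\alpha(t)=\alpha\}.$$

For $m=1$ and $g_1\ge0$ on $K$, Le Thi, Pham Dinh and Muu [9, Theorem 2] proved that $t_0\le(\alpha-\alpha(0))/S$, where $S$ is the least positive value of $g_1$ at a vertex of $K$. The theory was developed further in [7, 8], which give exact penalties without the sign condition and error bounds for concave inequality systems over polyhedra. The finiteness of $t_0$ is also closely tied to the theorem of Hillestad and Jacobsen [4] that the convex hull of a bounded reverse convex set is a polytope. We therefore do not claim finiteness as new.

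To use $(\mathrm P_t)$, however, one has to write down a number $t>t_0$. When the penalized constraints are linear, a parameter of polynomial bit size exists in mixed-integer convex quadratic programming [3], and one can be computed in polynomial time in the mixed-integer linear case [6]. We know of no corresponding result for several non-linear reverse convex constraints. General estimates from real algebraic geometry, such as those of [5], have a number of bits exponential in $n$.

We first extend the bound of [9] to every program (P), with a constant $S$ given by finitely many convex programs (Theorem 1). Our main result, Theorem 2, concerns constraints with integer coefficients of $\ell_1$-norm at most $L$, with $\deg g_i\le d_i$. Let $\Lambda$ be the supremum of $t_0/(\alpha-\alpha(0))$ over such programs with $\alpha>\alpha(0)$. For $n>m$ we prove

$$(L-1)^{(n-m)\,d_1\cdots d_m}\ \le\ \Lambda\ \le\ (L+2)^{(n+2)\,d_1\cdots d_m}.$$

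The lower bound assumes that $L\ge10m$, that all $d_i\ge2$, and that one $d_i$ is larger than the others. In this range $\log\Lambda$ is determined asymptotically, with its leading constant, as $m/n\to0$ and $L\to\infty$.

Thus $\Lambda$ has polynomially many bits when $m$ and the degrees are fixed. When $m$ grows, exponentially many bits may be needed even for quadratic constraints. The upper bound cannot be obtained by multiplying a Lipschitz constant of $f$ by an error bound constant, because the latter can be doubly exponential in $n$ for a single quartic constraint (Proposition 1).

Section 2 constructs the programs used for the lower bounds. Section 3 proves the exact penalty theorem and the estimates of $t_0$.

## 2. Three Families of Programs of the Form (P)

We write $|\cdot|$ for the Euclidean norm, $\operatorname{co}$ for the convex hull and $V(K)$ for the vertex set of $K$. For a non-empty face $F$ of $K$ (possibly $K$ itself), $\operatorname{ri}F$ is its relative interior and $\operatorname{lin}F$ is the linear subspace parallel to its affine hull. The norm $\|P\|$ of a polynomial $P$ is the sum of the moduli of its coefficients.

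Let $L,d_1,\dots,d_m$ be positive integers. We say that (P) is of *type* $(n,L;d_1,\dots,d_m)$ if

- $K$ is defined by finitely many inequalities $\ell(x)\le0$, where each $\ell$ is affine with integer coefficients and $\|\ell\|\le L$;
- each $g_i$ is a polynomial with integer coefficients, concave on $K$, with $\deg g_i\le d_i$ and $\|g_i\|\le L$.

The objective $f$ remains an arbitrary finite concave function on $K$.

The programs below use repeated powering, as in Khachiyan's example (see [10]). That example relies on the convex inequalities $x_j\ge x_{j-1}^2$, which are not allowed in (P). The reversed inequalities $x_j\le x_{j-1}^2$ are allowed, but they do not keep the variables away from zero. The main step is to recover all the missing inequalities with one more *concave* constraint.

### 2.1. A Chain of Powers

Assume that $n>m$, $L\ge10m$, $d_i\ge2$ for all $i$, and $d_i<d_m$ for $i<m$. Put $p=n-m$ and $k=m-1$. The $n$ variables are $u_1,\dots,u_p,x_1,\dots,x_k,z$, and $x_0$ is another name for $u_p$. Define $K$ by

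$$(L-1)u_1=1,\qquad (L-1)u_{j+1}=u_j\quad(1\le j<p),$$
$$0\le4x_j\le1\quad(1\le j\le k),\qquad 0\le z\le1.$$

On $K$ the vector $u$ is constant, so we omit it from the notation. In particular, $x_0=\varepsilon:=(L-1)^{-p}<1/4$. Let $f=z$ and

$$g_j=x_j-x_{j-1}^{d_j}\quad(1\le j\le k),$$
$$g_m=G+z-2z^2,\qquad\text{where}\quad G=x_k^{d_m}-\sum_{j=1}^k(1+4x_j)\,g_j .$$

Then $\deg g_m\le d_m$ and $\|g_m\|\le10k+4\le L$.

The functions $g_1,\dots,g_k$ are clearly concave on $K$. For $0\le a\le1/4$ and integers $d\ge2$ we have

$$d(d-1)a^{d-2}\le2,\qquad d\,a^{d-1}\le 1/2 .$$

The Hessian of $G$ in $x_1,\dots,x_k$ is tridiagonal. On $K$ its entries satisfy

$$G_{jj}\le-8+2\,d_{j+1}(d_{j+1}-1)\,x_j^{d_{j+1}-2}\le-4,\qquad 0\le G_{j,j+1}=4\,d_{j+1}\,x_j^{d_{j+1}-1}\le2 .$$

By diagonal dominance it is negative semidefinite. Hence $g_m$ is concave on $K$, and the program is of type $(n,L;d_1,\dots,d_m)$.

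The equations $g_1=\dots=g_k=0$ have the unique solution $x_j^*=\varepsilon^{d_1\cdots d_j}$, and $G(x^*)=\varepsilon^{d_1\cdots d_m}$. So the point $(x^*,1)$ is feasible.

At any feasible point, $G$ is the sum of the non-negative terms $x_k^{d_m}$ and $-(1+4x_j)g_j$. They cannot all vanish, because $x_k^*>0$. Hence $G>0$ there, and $g_m\le0$ forces $z>1/2$. We have shown that

$$\alpha(0)=0,\qquad \alpha\ge 1/2,\qquad f(x^*,0)=0,\qquad r(x^*,0)=(L-1)^{-(n-m)d_1\cdots d_m}.\tag{1}$$

### 2.2. Concave Quadratic Constraints

Let $\Phi_1=\Phi_2=1,\ \Phi_3=2,\dots$ be the Fibonacci numbers. For $m\ge2$, put

$$k=m-1,\qquad q=24k^3,\qquad \eta=1/q,\qquad \mu=2k^2 .$$

The variables are $x_1,\dots,x_k,z$, and $K=[0,\eta]^k\times[0,1]$. With the constants $x_{-1}=x_0=\eta$, define

$$e_j=x_j-x_{j-1}x_{j-2}\quad(1\le j\le k),\qquad Q=x_k^2+\sum_{j=1}^{k-1}\big(x_j^2-x_{j-2}x_{j+1}\big).$$

The construction rests on the following identity, in which the cubic terms cancel:

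$$Q=x_k^2+\sum_{j=1}^{k-1}\big(x_je_j-x_{j-2}e_{j+1}\big).\tag{2}$$

Let $f=z$ and

$$g_j=q^2(e_j-\mu Q)\quad(1\le j\le k),\qquad g_m=q^2\Big(x_k-\sum_{j=1}^ke_j-\mu Q+z-2z^2\Big).$$

These are quadratic polynomials with integer coefficients and norm at most $q^2(4+2k+4k^3)\le q^3$.

To check concavity, take $h\in\mathbb R^k$ and set $h_j=0$ for $j\notin\{1,\dots,k\}$. The homogeneous quadratic part of $Q$ is

$$Q_2(h)=\sum_jh_j^2-\sum_jh_jh_{j+3}=\frac12\sum_{j\in\mathbb Z}(h_j-h_{j-3})^2 .$$

Each $h_j$ is a sum of at most $k$ of these differences. So $h_j^2\le2kQ_2(h)$, and therefore $|h|^2\le\mu Q_2(h)$. The homogeneous quadratic parts of $e_j$ and of $-\sum_je_j$ are at most $|h|^2$. Thus every $g_i$ is concave on all of $\mathbb R^m$, and the program is of type $(m,q^3;2,\dots,2)$.

The equations $e_1=\dots=e_k=0$ have the unique solution $x_j^*=\eta^{\Phi_{j+2}}$. By (2), $Q(x^*)\ge0$. Hence

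$$g_j(x^*,z)\le0\quad(j\le k),\qquad g_m(x^*,z)\le q^2(x_k^*+z-2z^2).$$

In particular, $(x^*,1)$ is feasible.

Now let $(x,z)$ be any feasible point and put $U=x_k+\sum_j|e_j|$. Then $U>0$, since $x_k^*>0$. By (2), $Q\le2\eta U$. The constraint $g_j\le0$ gives $e_j\le2\mu\eta U$, so $-e_j\ge|e_j|-4\mu\eta U$. It follows that

$$x_k-\sum_{j=1}^ke_j-\mu Q\ \ge\ \big(1-(4k+2)\mu\eta\big)U\ \ge\ U/2>0 .$$

Again $g_m\le0$ forces $z>1/2$. Consequently,

$$\alpha(0)=0,\qquad\alpha\ge1/2,\qquad f(x^*,0)=0,\qquad r(x^*,0)\le q^{\,2-\Phi_{m+1}}.\tag{3}$$

### 2.3. One Concave Quartic Constraint

Let $m=1$ and $K=[0,1/8]^n$. With the constant $x_0=1/8$, put

$$e_j=x_j-x_{j-1}^2\quad(1\le j\le n),\qquad g=2^{10}\Big(x_n^2-4\sum_{j=1}^ne_j^2\Big).$$

The polynomial $g$ has integer coefficients, $\|g\|\le2^{10}(16n+1)$, and $g(0)=-1$.

On $K$, the second derivative of $\sum_je_j^2$ in a direction $h$ (with $h_0=0$) is

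$$2\sum_j(h_j-2x_{j-1}h_{j-1})^2-4\sum_je_jh_{j-1}^2\ \ge\ 2\Big(\frac34\Big)^2|h|^2-\frac12|h|^2=\frac58|h|^2 .$$

Since $4\cdot\frac58>2$, the function $g$ is concave on $K$. For any concave objective we obtain a feasible program of type $(n,2^{10}(16n+1);4)$.

## 3. Exact Penalty and Size of the Penalty Parameter in Problem (P)

We return to the general program (P). Dualizing the constraint $r(x)\le0$ gives

$$\sup\{\alpha(t):t\ge0\}.\tag{D}$$

Denote the solution sets of (P), $(\mathrm P_t)$ and (D) by $\mathcal P$, $\mathcal P_t$ and $\mathcal D$. The function $\alpha(t)$ is non-decreasing, and $\alpha(t)\le\alpha$.

We use the following standard facts [12, Theorems 10.1, 10.2, 20.5 and 23.4]. A finite concave function on a polytope is lower semicontinuous. Its restriction to a face $F$ is continuous and has a supergradient at each point of $\operatorname{ri}F$. In particular, such a function is bounded.

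Fix $M>\sup_Kr$. By these facts, the set

$$E=\{(x,s):x\in K,\ r(x)\le s\le M\}$$

is compact. Let $W$ be the set of those $w\in K$ for which $(w,r(w))$ is an extreme point of $\operatorname{co}E$. It does not depend on $f$.

The first lemma adapts the basic solutions of Hillestad and Jacobsen [4] to $E$. It does not require (P) to be feasible.

**Lemma 1.**

(i) *$W$ is finite and contains $V(K)$.*

(ii) *Every $x\in K$ is a convex combination $\sum_j\lambda_jw_j$ of points of $W$ such that $r(x)\ge\sum_j\lambda_jr(w_j)$.*

(iii) *Let $w\in W$ with $r(w)>0$. Let $F$ be the face with $w\in\operatorname{ri}F$, and put $I(w)=\{i:g_i(w)=r(w)\}$. For $i\in I(w)$, let $y_i\in\operatorname{lin}F$ be a supergradient of $g_i|_F$ at $w$. Then the vectors $(y_i,-1)$, $i\in I(w)$, span $\operatorname{lin}F\times\mathbb R$. In particular, $|I(w)|\ge\dim F+1$.*

*Proof.* (i) Let $v\in V(K)$. If $(v,r(v))$ is a convex combination, with positive weights, of points $(x_j,s_j)\in E$, then every $x_j$ equals $v$. Then $s_j\ge r(v)$, and so every $s_j$ equals $r(v)$. Thus $v\in W$.

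Put $g_0=0$. To each $w\in W$ attach the face $F$ with $w\in\operatorname{ri}F$ and the set $J=\{i\in\{0,\dots,m\}:g_i(w)=r(w)\}$. There are finitely many pairs $(F,J)$, so it suffices to show that the pair determines $w$.

Suppose that $w'\ne w$ has the same pair. For small $\theta>0$, set

$$(y,s)=(1+\theta)(w,r(w))-\theta(w',r(w')).$$

Then $y\in\operatorname{ri}F$ and $s<M$. For $i\in J$, concavity gives

$$g_i(y)\le(1+\theta)g_i(w)-\theta g_i(w')=s.$$

For $i\notin J$, continuity gives $g_i(y)<s$. Hence $(y,s)\in E$. The point $(w,r(w))$ lies strictly between $(y,s)$ and $(w',r(w'))$, which contradicts $w\in W$.

(ii) By Minkowski's theorem, $(x,r(x))$ is a convex combination of extreme points $(w_j,s_j)$ of $\operatorname{co}E$. These belong to $E$, and extremality forces $s_j=r(w_j)$ or $s_j=M$. In the first case $w_j\in W$ by definition. In the second case $w_j\in V(K)\subset W$, because $K\times\{M\}\subset E$. In both cases $s_j\ge r(w_j)$.

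(iii) If the vectors do not span, there is a non-zero $(h,\tau)\in\operatorname{lin}F\times\mathbb R$ with $\langle y_i,h\rangle=\tau$ for all $i\in I(w)$. For small $\theta>0$ we have $w\pm\theta h\in F$ and

$$g_i(w\pm\theta h)\le r(w)\pm\theta\tau,\qquad i\in I(w).$$

The same inequalities hold for the other indices by continuity, and $0<r(w)\pm\theta\tau<M$. So both points $(w,r(w))\pm\theta(h,\tau)$ lie in $E$, a contradiction. ∎

For a non-empty face $F$ of $K$ and a non-empty set $I\subset\{1,\dots,m\}$, let

$$\sigma(F,I)=\sup_{x\in F}\ \min_{i\in I}g_i(x).$$

This is the value of a convex program. Define

$$S=\min\{\sigma(F,I):|I|=\dim F+1,\ \sigma(F,I)>0\},$$

with $S=+\infty$ if there is no such pair. The idea of reversing reverse convex inequalities to obtain convex programs goes back to Ueing [13]. Minima of a similar kind describe Hoffman constants of linear systems [11].

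**Theorem 1.** *Let $f,g_1,\dots,g_m$ be finite and concave on the polytope $K$, and let* (P) *be feasible. Then*

(i) $\displaystyle t_0=\max\Big(\{0\}\cup\Big\{\frac{\alpha-f(w)}{r(w)}:w\in W,\ r(w)>0\Big\}\Big)$;

(ii) $t_0\le(\alpha-\alpha(0))/S$, *where the right-hand side is $0$ if $S=+\infty$;*

(iii) *the value of* (D) *is $\alpha$, $\mathcal D=[t_0,+\infty[$, and $\mathcal P_t=\mathcal P\ne\emptyset$ for every $t>t_0$.*

*Proof.* (i) Lemma 1 and the concavity of $f$ give

$$\alpha(t)=\min\{f(w)+t\,r(w):w\in W\},\qquad t\ge0.\tag{4}$$

If $r(w)=0$, then $f(w)\ge\alpha$. So $\alpha(t)=\alpha$ exactly when $f(w)+t\,r(w)\ge\alpha$ for all $w\in W$ with $r(w)>0$. This proves the formula. It also shows that $\alpha(t)=\alpha$ if and only if $t\ge t_0$.

(ii) Let $t>(\alpha-\alpha(0))/S$, and let $w\in W$ attain the minimum in (4). It suffices to show that $r(w)=0$, since then $\alpha(t)=f(w)\ge\alpha$.

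Suppose that $r(w)>0$, and take $F$ and $I(w)$ as in Lemma 1(iii). The set $I(w)$ has subsets $I$ with $\dim F+1$ elements, and each of them satisfies $\sigma(F,I)\ge r(w)>0$. So $S$ is finite, and $\sigma(F,I)\ge S$ for all these subsets.

Choose $c<S$ with $\alpha(0)+tc>\alpha$. Any $\dim F+1$ of the convex sets $\{x\in F:g_i(x)\ge c\}$, $i\in I(w)$, have a common point. By Helly's theorem, all of them contain a common point $\hat x$.

For small $\theta\in(0,1)$, the point $y=(w-\theta\hat x)/(1-\theta)$ lies in $\operatorname{ri}F$, and $r(y)=\max_{i\in I(w)}g_i(y)$ by continuity. Since $w=(1-\theta)y+\theta\hat x$, concavity yields

$$r(w)\ge(1-\theta)r(y)+\theta c,\qquad f(w)\ge(1-\theta)f(y)+\theta\alpha(0).$$

Therefore

$$\alpha(t)=f(w)+t\,r(w)\ge(1-\theta)\alpha(t)+\theta\big(\alpha(0)+tc\big).$$

This gives $\alpha(t)\ge\alpha(0)+tc>\alpha$, which is impossible.

(iii) The assertions about (D) follow from the proof of (i). For the rest we argue as in [9, Theorem 1]. Let $t>t_0$. Then $\mathcal P\subset\mathcal P_t$, and $\mathcal P_t\ne\emptyset$ by (4). If $x\in\mathcal P_t$ had $r(x)>0$, we would get

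$$\alpha=f(x)+t\,r(x)>f(x)+t_0r(x)\ge\alpha(t_0)=\alpha.$$

Hence every $x\in\mathcal P_t$ is feasible and belongs to $\mathcal P$. ∎

*Remark 1.* (i) For $m=1$, only vertices occur in the definition of $S$, so $S=\min\{g_1(v):v\in V(K),\ g_1(v)>0\}$. Theorem 1 thus contains all three parts of [9, Theorem 2], with the same constant.

(ii) The problem $(\mathrm P_t)$ is a d.c. program over $K$. Indeed, with $g_0=0$,

$$f+tr=t\max_{0\le i\le m}\Big(-\sum_{j\ne i}g_j\Big)-\Big(-f-t\sum_jg_j\Big).$$

We now turn to polynomial constraints and recall what we need about resultants. Let $\delta_1,\dots,\delta_N$ be positive integers with product $\Delta$. Let $\operatorname{Res}(Q_0,\dots,Q_N)$ be the resultant of complex polynomials in $N$ variables of formal degrees $1,\delta_1,\dots,\delta_N$.

It is an integer polynomial in their coefficients, homogeneous of degree $\Delta/\delta_j$ in those of $Q_j$ for $j\ge1$. It vanishes exactly when the homogenized polynomials have a common zero in complex projective space [2, Chapter 3]. Sombra's inequality [14, Lemma 1.3], for these supports, reads

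$$|\operatorname{Res}(Q_0,\dots,Q_N)|\le\|Q_0\|^{\Delta}\prod_{j=1}^N\|Q_j\|^{\Delta/\delta_j}.\tag{5}$$

The next lemma is a gap estimate of a standard kind. Its proof combines (5) with Canny's perturbation [1].

**Lemma 2.** *Let $P_1,\dots,P_N\in\mathbb Z[y_1,\dots,y_N]$ satisfy $\deg P_j\le\delta_j$ and $\|P_j\|\le H$. Let $\xi\in\mathbb R^N$ be a common zero at which the Jacobian matrix is non-singular. If $\xi_N\ne0$, then*

$$|\xi_N|\ge2^{-\Delta}(H+1)^{-N\Delta}.$$

*Proof.* Put $C=2^\Delta(H+1)^{N\Delta}$ and

$$R(\tau,\lambda)=\operatorname{Res}\big(y_N-\lambda,\ P_1+\tau y_1^{\delta_1},\dots,P_N+\tau y_N^{\delta_N}\big)\in\mathbb Z[\tau,\lambda].$$

By homogeneity, the coefficient of $\tau^{\sum_j\Delta/\delta_j}$ in $R$ is $\operatorname{Res}(y_N-\lambda,y_1^{\delta_1},\dots,y_N^{\delta_N})$. For $\lambda\ne0$ these polynomials have no common projective zero. So $R\ne0$, and we can write

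$$R(\tau,\lambda)=\tau^a\big(R_0(\lambda)+\tau R_1(\tau,\lambda)\big)$$

with integer polynomials $R_0\ne0$ and $R_1$.

By the implicit function theorem, for small real $\tau$ the polynomials $P_j+\tau y_j^{\delta_j}$ have a common zero $\xi(\tau)$ that tends to $\xi$ as $\tau\to0$. Then $R(\tau,\xi_N(\tau))=0$. Dividing by $\tau^a$ and letting $\tau\to0$ gives $R_0(\xi_N)=0$.

By (5), $|R(\tau,\lambda)|\le C$ when $|\tau|=|\lambda|=1$. Cauchy's estimate in $\tau$ gives $|R_0(\lambda)|\le C$ for $|\lambda|=1$. Write $R_0(\lambda)=\lambda^bT(\lambda)$, where $T(0)$ is a non-zero integer. Since $\xi_N$ is a real root of $T$, the function

$$T(\lambda)\,\frac{1-\xi_N\lambda}{\lambda-\xi_N}$$

is a polynomial whose modulus on the unit circle is $|T(\lambda)|\le C$. The maximum principle at $\lambda=0$ gives $1/|\xi_N|\le|T(0)|/|\xi_N|\le C$. ∎

We can now state and prove the main theorem. Let $B$ be the product of the $\min(m,n+1)$ largest numbers among $d_1,\dots,d_m$. Thus $B=d_1\cdots d_m$ if $m\le n+1$.

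**Theorem 2.**

(i) *Every feasible program* (P) *of type $(n,L;d_1,\dots,d_m)$ satisfies*

$$t_0\le(\alpha-\alpha(0))\,(L+2)^{(n+2)B}.$$

(ii) *Assume that $n>m$, $L\ge10m$, $d_i\ge2$ for all $i$, and $d_i<d_m$ for $i<m$. Then there is a feasible program of type $(n,L;d_1,\dots,d_m)$, with $f$ linear and $\alpha>\alpha(0)$, such that*

$$t_0\ge(\alpha-\alpha(0))\,(L-1)^{(n-m)B}.$$

(iii) *Let $m\ge2$ and $q=24(m-1)^3$. There is a feasible program of type $(m,q^3;2,\dots,2)$ such that $K$ is a box, $f$ is linear with $f(K)=[0,1]$, all $g_i$ are concave on $\mathbb R^m$, and*

$$t_0\ge\tfrac12\,q^{\Phi_{m+1}-2}.$$

*Proof.* (i) We claim that

$$r(w)\ge(L+2)^{-(n+2)B}\qquad\text{for every }w\in W\text{ with }r(w)>0.\tag{6}$$

Since $f(w)\ge\alpha(0)$, the assertion follows from (6) and Theorem 1(i).

Take such a point $w$. Let $F$ be the face with $w\in\operatorname{ri}F$, and put $\kappa=\dim F$. Among the affine functions defining $K$, choose $\ell_1,\dots,\ell_{n-\kappa}$ whose common zero set is the affine hull of $F$.

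The orthogonal projection $y_i$ of $\nabla g_i(w)$ onto $\operatorname{lin}F$ is a supergradient of $g_i|_F$ at $w$. By Lemma 1(iii), there is a set $I\subset I(w)$ with $\kappa+1$ elements such that the vectors $(y_i,-1)$, $i\in I$, form a basis of $\operatorname{lin}F\times\mathbb R$.

The point $(w,r(w))$ solves the following $n+1$ equations in the $n+1$ unknowns $(x,s)$:

$$\ell_j(x)=0\quad(1\le j\le n-\kappa),\qquad g_i(x)-s=0\quad(i\in I).$$

Let $(h,\tau)$ be in the kernel of the Jacobian matrix at this point. The first group of equations gives $h\in\operatorname{lin}F$. The second gives $\langle y_i,h\rangle=\tau$ for $i\in I$. Hence $(h,\tau)=0$, and the Jacobian matrix is non-singular.

Apply Lemma 2 with $N=n+1$, $H=L+1$ and $\Delta=\prod_{i\in I}d_i$. Since $|I|\le\min(m,n+1)$, we have $\Delta\le B$. Therefore

$$r(w)\ge2^{-B}(L+2)^{-(n+1)B}\ge(L+2)^{-(n+2)B},$$

which is (6).

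(ii) Take the program of Subsec. 2.1. By Theorem 1 and (1),

$$0<\alpha-\alpha(0)=\alpha=\alpha(t_0)\le f(x^*,0)+t_0\,r(x^*,0)=t_0\,(L-1)^{-(n-m)B}.$$

(iii) Take the program of Subsec. 2.2. In the same way, (3) gives $1/2\le\alpha\le t_0\,q^{2-\Phi_{m+1}}$. ∎

*Remark 2.* (i) Under the assumptions of Theorem 2(ii), the number $\Lambda$ of the introduction satisfies

$$\log\Lambda=(1+o(1))\,n\,d_1\cdots d_m\,\log L\qquad\text{as }m/n\to0\text{ and }L\to\infty,$$

uniformly in the degrees. This includes the case $m=1$ with any degree $d_1\ge2$.

(ii) When the largest degree is repeated, a gap remains. Let all $d_i=d\ge3$, $n>m$ and $L\ge10m$. Theorem 2(ii) with the degrees $d-1,\dots,d-1,d$ gives the lower bound with $d(d-1)^{m-1}$ in place of $B=d^m$. For quadratic constraints with $n=m$ and $L=q^3$, parts (i) and (iii) show that $\log\Lambda$ grows exponentially in $m$, with base between $(1+\sqrt5)/2$ and $2$. We do not determine the exact base in these cases.

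(iii) Since $r\le\sum_i\max(0,g_i)\le mr$, the least exact parameter for the sum of the violations lies between $t_0/m$ and $t_0$.

(iv) Theorem 2(i) remains true for mixed-integer programs. Suppose that $K$ is replaced, in both (P) and $(\mathrm P_t)$, by its subset on which certain coordinates are integers, and that these coordinates are bounded in modulus by $L-1$ on $K$. Fixing them gives finitely many polytopes, each described by affine functions of norm at most $L$. The proofs of (4) and (6) do not use feasibility, so they apply to each non-empty one. Thus the penalized minimum is attained either at a feasible point or at a point whose residual is at least $(L+2)^{-(n+2)B}$. The bound follows.

Finally, we compare Theorem 2(i) with the approach through error bounds. Let $\Omega$ be the feasible set of (P). If $\operatorname{dist}(x,\Omega)\le\gamma\,r(x)$ on $K$ and $f$ is Lipschitz, then $t_0$ is at most $\gamma$ times the Lipschitz constant of $f$. This estimate can have exponentially more bits than necessary.

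**Proposition 1.** *Let $K$ and $g$ be as in Subsec. 2.3.*

(i) *For every finite concave $f$ on $K$, we have $t_0\le(\alpha-\alpha(0))\,2^{O(n\log n)}$ as $n\to\infty$, with an absolute implied constant.*

(ii) *If $\operatorname{dist}(x,\Omega)\le\gamma\,r(x)$ for all $x\in K$, then $\gamma\ge2^{-12}\,8^{2^n}$.*

*Proof.* (i) Apply Theorem 2(i) with $B=4$ and $L=2^{10}(16n+1)$.

(ii) Let $x_j^*=8^{-2^j}$ and $\delta=x_n^*$. The map $e=(e_1,\dots,e_n)$ vanishes at $x^*$, so $r(x^*)=2^{10}\delta^2$. It is Lipschitz on $K$ with constant $5/4$.

Let $y\in\Omega$ and $\rho=|y-x^*|$. The inequality $g(y)\le0$ gives

$$\delta-\rho\le y_n\le2|e(y)|\le\tfrac52\rho .$$

Hence $\operatorname{dist}(x^*,\Omega)\ge\delta/4$, and so $\gamma\ge2^{-12}/\delta$. ∎

*Remark 3.* The same example shows that Theorem 2(i) fails if $f$ is merely Lipschitz or d.c. Take the convex function $f(x)=|x-x^*|$. Then $\alpha(0)=0$ and $\delta/4\le\alpha\le|x^*|\le1$. Since $\alpha(t)\le t\,r(x^*)$, the equality $\alpha(t)=\alpha$ requires $t\ge2^{-12}\,8^{2^n}$.
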